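\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,mathtools,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Hs}{\mathcal{H}_{\mathsf{hs}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
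\newcommand{\qq}{\mathbf{q}}
\newcommand{\eps}{\epsilon}
\newcommand{\accept}{\mathsf{Accept}}
\newcommand{\reject}{\mathsf{Reject}}
\DeclareMathOperator{\sign}{\mathsf{sign}}
\DeclareMathOperator{\err}{\mathsf{err}}
\DeclareMathOperator{\poly}{poly}

\title{Testing Massart Noise: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{How much machinery does it take to certify that a halfspace is optimal?} Goel, Klivans, Stavropoulos and Vasilyan gave a polynomial-time learner for origin-centered halfspaces that accepts Gaussian data with Massart noise and is near-optimal on every dataset it accepts. We give a short proof of their theorem.

The test is a pair of eigenvalue bounds on each of $O(1/\eps)$ strips, and its analysis imports no approximation theorem. The sandwiching polynomials, on which both earlier proofs spend much of their effort, come from an induction on linear factors and one identity for Hermite polynomials. For noise rate $1/2-c$, the exponent of the dimension in the running time is $O(1/c^2)$, compared with the previous $\tilde O(1/c^2)$.
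\end{abstract}

\section{Introduction}

A learner designed for a particular noise model promises nothing when the data violate that model. Testable learning \cite{RV23} asks for more. The learner may reject its input, but it must accept data that satisfy its assumptions, and any classifier that it does return must be near-optimal.

Goel, Klivans, Stavropoulos and Vasilyan \cite{GKSV25} extended this framework from assumptions on the marginal to assumptions on the labels. Their main theorem is a polynomial-time tester-learner for origin-centered halfspaces under Gaussian marginals and Massart noise. Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL26} gave a second proof in the course of treating halfspaces with arbitrary thresholds. Both proofs rest on substantial results about polynomial approximation of the sign function, which the first imports and the second develops.

In this work we prove the theorem of \cite{GKSV25} without those results. As in the original proof, the candidate halfspace comes from the ordinary Massart learner of \cite{DKTZ20}, which certifies nothing. Everything else is derived here from textbook facts.

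\subsection{Our Results}

\noindent\textbf{Noise Model.} Let $\Hs$ be the class of functions $\x\mapsto\sign(\vv\cdot\x)$, where $\vv\in\R^d$ is a unit vector and $\sign(0)=1$. Let $\Gauss$ be the standard Gaussian distribution on $\R^d$.

\begin{definition}[Gaussian Massart Oracle]
A Gaussian Massart oracle of rate $\eta_0$ with target $f^*\in\Hs$ returns i.i.d.\ examples $(\x,\xi f^*(\x))$, where $\x\sim\Gauss$, $\xi\in\{\pm1\}$ and $\pr[\xi=-1\mid\x]\le\eta_0$ for all $\x$.
\end{definition}

\noindent\textbf{Learning Setting.} Write $\err_\D(h)=\pr_{(\x,y)\sim\D}[y\ne h(\x)]$. We identify a dataset $\bar S$ with the uniform distribution on its examples.

\begin{definition}[Testable Learning \cite{RV23,GKSV25}]
A tester-learner for $\Hs$ with respect to a class of oracles takes $\eps,\delta\in(0,1)$ and a dataset $\bar S$, and returns $\reject$ or $(\accept,h)$. It has sample complexity $N^*$ if the following hold.
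\begin{enumerate}
\item (Soundness) If $\bar S$ is i.i.d.\ from any distribution $\D$ on $\R^d\times\{\pm1\}$, then the probability of accepting with $\err_\D(h)>\inf_{f\in\Hs}\err_\D(f)+\eps$ is at most $\delta$.
\item (Completeness) If $\bar S$ consists of at least $N^*$ examples from an oracle in the class, then the probability of rejecting is at most $\delta$.
\end{enumerate}
\end{definition}

\noindent\textbf{Upper Bound.} Theorem~\ref{thm:main} is the main theorem of \cite{GKSV25} in full. It covers every rate $1/2-c$, has logarithmic dependence on $1/\delta$, and includes the guarantee for datasets that are not i.i.d. Table~\ref{tab} compares the three proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Proof} & \textbf{Tests} & \textbf{Sandwiching polynomials} & \textbf{Exponent of $d$}\\
\midrule
\cite{GKSV25} & moment matching, spectral, & $L_1$ and $L_2$, from cited theorems, & $\poly(1/c)$\\
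 & two counting tests & with bounds on the coefficients & \\
\midrule
\cite{DIKL26} & strip mass, moment matching, & multiplicative, by integrating & $\tilde O(1/c^2)$\\
 & non-negativity & powers of a Chebyshev kernel & \\
\midrule
This work & two eigenvalue bounds & Lemmas~\ref{lem:step} and~\ref{lem:hermite} & $O(1/c^2)$\\
\bottomrule
\end{tabular}
\caption{Certifying a candidate halfspace at noise rate $1/2-c$. The result of \cite{DIKL26} also covers halfspaces that are not origin-centered.}
\label{tab}
\end{table}

\subsection{Our Techniques}

We keep the outline of \cite{GKSV25}: learn a candidate $\vv$, cut space into strips according to $\vv\cdot\x$, and on each strip sandwich between two polynomials the region where a competitor disagrees with $\vv$. The savings come from three places.

\vspace{.5em}\noindent\textbf{From peaks to steps.} Let $F$ be \emph{any} polynomial with $F(\tau)=1$. Then some polynomial of no larger degree approximates the step function at $\tau$ with pointwise error at most $|F|$ on the whole real line (Lemma~\ref{lem:step}). The proof removes one linear factor of $F$ at a time. It remains to find a non-negative $F$ with small Gaussian mean, and the square of the Hermite kernel has mean $O(1/(\sqrt k(1+\tau^2)))$ in degree $2k$ (Lemma~\ref{lem:hermite}). There is no smoothing, truncation or tail estimate.

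\vspace{.5em}\noindent\textbf{No moment matching.} Both earlier proofs check that the moments on each strip are very close to Gaussian, and then track the additive errors. We apply our test only to non-negative polynomials, and we need their means only up to constant factors. So the sizes of their coefficients never enter, and a single calculation covers all angles between the candidate and the competitor.

\vspace{.5em}\noindent\textbf{Testing in blocks.} We run the test on blocks of a fixed size $n$, after learning the target to accuracy well below $1/n$. On a typical block the candidate agrees with the target at every point, so completeness is a variance computation. Points near the boundary need no separate treatment. Counting the accepted blocks gives the $\log(1/\delta)$ dependence.

\subsection{Related Work}

\noindent\textbf{Testable learning.} Sandwiching polynomials entered testable learning in \cite{GKK23}, and tests on strips around a candidate appear in \cite{GKSV24}. From \cite{GKSV25} we take piecewise-polynomial sandwiching, and the observation that an error decaying like $1/\tau^2$ sums over the strips to a multiple of the angle. That paper obtains its polynomials from \cite{DGJSV10,GOWZ10,KSV24}. Our upper eigenvalue test is a spectral test in the style of \cite{GSSV24,GKSV25}. Our lower eigenvalue test is a variant of the non-negativity certificate of \cite{DIKL26}, and the way it is used in \eqref{eq:key} also appears there. The same paper proves a statistical query lower bound of $d^{\tilde\Omega(1/c^2)}$ for nearly origin-centered halfspaces.

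\vspace{.5em}\noindent\textbf{One-sided approximation.} The link between sandwiching a step and polynomials that peak at the step is classical. It underlies the Chebyshev--Markov--Stieltjes inequalities \cite[\S3.41]{Sze75}, which are usually proved by Gaussian quadrature and Hermite interpolation. Holt and Vaaler \cite{HV96} have an analogue of Lemma~\ref{lem:step} for entire functions, and Li \cite{Li26} uses the classical inequalities to study robust learning of halfspaces. Our induction follows the Aitken--Neville recursion for interpolation; we have not seen it used for this purpose. Lemma~\ref{lem:hermite} is a weak form of known estimates for the Hermite Christoffel function (see \cite{Nev86}), and its proof adapts Sonin's monotonicity argument \cite[\S7.31]{Sze75}.

\section{A Polynomial-Time Tester-Learner}

\noindent\textbf{Notation.} Throughout, $g$ is a standard Gaussian on $\R$, and $H_0,H_1,\dots$ are the Hermite polynomials, scaled to be orthonormal for $g$. They satisfy \cite[\S5.5]{Sze75}
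\begin{equation}\label{eq:hermite}
H_i'=\sqrt i\,H_{i-1},\qquad \sqrt i\,H_i(z)=zH_{i-1}(z)-H_{i-1}'(z),\qquad H_{2i}(0)^2=\tbinom{2i}{i}4^{-i}.
\end{equation}
We use two other standard facts about Gaussians. Halfspaces in $\Hs$ whose normals form an angle $\theta$ disagree with probability $\theta/\pi$. A polynomial $q$ of degree at most $k$, in any number of variables, satisfies $\E[q^4]\le9^k\,\E[q^2]^2$ (hypercontractivity, see \cite[Chapters 9 and 11]{OD14}). Running times count operations on real numbers.

\begin{theorem}[Main Result]\label{thm:main}
For every $c\in(0,1/2)$, there is a tester-learner for $\Hs$ with respect to Gaussian Massart oracles of rate $1/2-c$ whose time and sample complexity is $(2d)^{O(1/c^2)}\poly(1/\eps)\log(2/\delta)$.

Moreover, if it accepts an arbitrary dataset $\bar S$, then its output $h$ lies in $\Hs$ and satisfies $\err_{\bar S}(h)\le\min_{f\in\Hs}\err_{\bar S}(f)+\eps$.
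\end{theorem}

The candidate is supplied by the following learner.

\begin{fact}[{\cite[Corollary 1.4]{DKTZ20}}]\label{fact:learner}
Given $\eps',\delta\in(0,1)$ and a Gaussian Massart oracle of rate $1/2-c$ with target $f^*$, one can find $h\in\Hs$ such that $\pr_\Gauss[h\ne f^*]\le\eps'$ with probability at least $1-\delta$, using $\poly(d,1/\eps',1/c)\log(2/\delta)$ time and examples.\footnote{The cited statement has success probability $9/10$. To amplify it, make $O(\log(2/\delta))$ runs at accuracy $\eps'/(\pi\sqrt d)$ and take the coordinatewise median of the unit normals. If most runs succeed, the median is within distance $\eps'$ of the target's normal, and so forms an angle of at most $\pi\eps'$ with it.}
\end{fact}

\noindent\textbf{The strip tester.} Fix a candidate $h(\x)=\sign(\vv\cdot\x)$. To each example $(\x,y)$ we attach
\[
t=|\vv\cdot\x|,\qquad \z=h(\x)\bigl(\x-(\vv\cdot\x)\vv\bigr),\qquad s=y\,h(\x).
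\]
Thus $h(\x)\x=t\vv+\z$, and $s=1$ exactly when $h$ is correct. Under $\Gauss$, the vector $\z$ is a standard Gaussian on $\vv^\perp$, independent of $t$, and $t$ is distributed as $|g|$.

For an integer $m\ge2$, define $0=t_0<t_1<\dots<t_m=\infty$ by $\pr[|g|<t_j]=j/m$. The $j$-th \emph{strip} has indicator $\I_j=\ind\{t_{j-1}\le t<t_j\}$ and Gaussian mass $1/m$.\footnote{Approximate quantiles suffice: masses in $(1\pm0.1)/m$ change only the absolute constants below.} Set
\[
k=\lceil(64\pi/c)^2\rceil,\qquad n=\lceil 2m^3(3d)^{2k}/c^2\rceil .
\]
Let $\psi=\psi(\z)$ be the vector of multivariate Hermite polynomials of degree at most $k$ on $\vv^\perp\cong\R^{d-1}$. It has at most $d^k$ entries, and they form an orthonormal basis for the polynomials of degree at most $k$. In particular, $m\,\E_\Gauss[\I_j\psi\psi^\top]=\Id$.

\begin{algorithm}[h]
\caption{Strip tester}\label{alg}
\KwIn{$c$, $m$, a halfspace $h\in\Hs$ and a dataset $\bar S$}
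For $j=1,\dots,m$, compute $A_j=m\,\E_{\bar S}[s\,\I_j\psi\psi^\top]$ and $B_j=m\,\E_{\bar S}[\I_j\psi\psi^\top]$\\
\textbf{if} $A_j\succeq c\,\Id$ and $B_j\preceq2\,\Id$ for all $j$ \textbf{then} output $\accept$ \textbf{else} output $\reject$
\end{algorithm}

\begin{theorem}[Strip Tester]\label{thm:tester}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item (Soundness) If it accepts $(h,\bar S)$, then $\err_{\bar S}(h)\le\err_{\bar S}(f)+6/m$ for all $f\in\Hs$.
\item (Completeness) Fix $h,f^*\in\Hs$ with $\pr_\Gauss[h\ne f^*]\le1/(mn)$. If $\bar S$ consists of $n$ examples from a Gaussian Massart oracle of rate $1/2-c$ with target $f^*$, then it accepts with probability at least $1-2/m$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:tester} in Section~\ref{sec:tester} and deduce Theorem~\ref{thm:main} in Section~\ref{sec:main}.

\section{Strip Tester}\label{sec:tester}

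\subsection{Completeness}

Define $A_j'$ like $A_j$, with $\xi=yf^*(\x)$ in place of $s$. With probability at least $1-1/m$, the halfspaces $h$ and $f^*$ agree on all $n$ examples, and then $A_j=A_j'$ for all $j$.

We have $\E B_j=\Id$, and $\E A_j'\succeq2c\,\Id$ because $\E[\xi\mid\x]\ge2c$. Each of these matrices is an average of $n$ i.i.d.\ terms of Frobenius norm $m\I_j\|\psi\|^2$. Cauchy--Schwarz and hypercontractivity give $\E\|\psi\|^4\le9^kd^{2k}$, so
\[
\E\sum_{j=1}^m\Bigl(\|A_j'-\E A_j'\|_F^2+\|B_j-\E B_j\|_F^2\Bigr)\le\frac{2m^2}{n}\,\E\|\psi\|^4\le\frac{c^2}{m}.
\]
By Markov's inequality, the sum is at most $c^2$ with probability at least $1-1/m$. In that case $A_j'\succeq c\,\Id$ and $B_j\preceq2\,\Id$ for all $j$. A union bound finishes the proof. \qed

\subsection{Soundness}

We use the following proposition, which is proved in Section~\ref{sec:sandwich}.

\begin{proposition}\label{prop:sandwich}
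For every $k\ge2$ and $\tau\in\R$, there are polynomials $P_\tau,Q_\tau$ of degree at most $2k$ such that $Q_\tau(z)\le\ind\{z>\tau\}\le\ind\{z\ge\tau\}\le P_\tau(z)$ for all $z\in\R$, and
\[
\E[P_\tau(g)-Q_\tau(g)]\le\lambda(\tau):=\frac{8}{\sqrt k\,(1+\tau^2)}.
\]
\end{proposition}

Suppose that the tester accepts. Fix a competitor $f(\x)=\sign(\ww\cdot\x)$, let $\theta$ be the angle between $\vv$ and $\ww$, and let $\Delta=\ind\{f\ne h\}$. Since $\err_{\bar S}(f)-\err_{\bar S}(h)=\E_{\bar S}[s\Delta]$, we must show that $\E_{\bar S}[s\Delta]\ge-6/m$.

The case $\theta=0$ is trivial. If $\theta=\pi$, then $\Delta=1$ outside the first strip. The diagonal entries for the constant polynomial give $\E_{\bar S}[s\I_j]\ge0$ and $\E_{\bar S}[\I_1]\le2/m$, so $\E_{\bar S}[s\Delta]\ge-2/m$. Otherwise, write $\ww=\vv\cos\theta-\uu\sin\theta$ for a unit vector $\uu\perp\vv$, and put $a=\cot\theta$. Then $h(\x)(\ww\cdot\x)=(at-\uu\cdot\z)\sin\theta$, so
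\begin{equation}\label{eq:region}
\ind\{\uu\cdot\z>at\}\le\Delta\le\ind\{\uu\cdot\z\ge at\}.
\end{equation}

\noindent\textbf{What the test certifies.} Let $R=\sum_j\I_jR_j(\uu\cdot\z)$, where each $R_j$ is a polynomial of degree at most $2k$ that is non-negative on $\R$. We claim that
\begin{equation}\label{eq:certified}
\E_{\bar S}[sR]\ge c\,\E_\Gauss[R]\qquad\text{and}\qquad\E_{\bar S}[R]\le2\,\E_\Gauss[R].
\end{equation}
A non-negative univariate polynomial is a sum of squares, so it suffices to consider $R=\I_j\,(\qq\cdot\psi)^2$ for a vector $\qq$. Then $\E_{\bar S}[sR]=\qq^\top A_j\qq/m$, $\E_{\bar S}[R]=\qq^\top B_j\qq/m$ and $\E_\Gauss[R]=\|\qq\|^2/m$, which proves the claim.

\vspace{.5em}\noindent\textbf{Sandwiching the disagreement region.} For $1<j<m$, let $\alpha_j\le\beta_j$ be the numbers $at_{j-1}$ and $at_j$ in increasing order, and on strip $j$ set $P=P_{\alpha_j}(\uu\cdot\z)$ and $Q=Q_{\beta_j}(\uu\cdot\z)$. On the first and last strips set $P=1$ and $Q=0$. By \eqref{eq:region} we have $Q\le\Delta\le P$ everywhere, and hence $s\Delta\ge sP-(P-Q)$. Both $P$ and $P-Q$ have the form required in \eqref{eq:certified}, and $\E_\Gauss[P]\ge\E_\Gauss[\Delta]=\theta/\pi$. Therefore
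\begin{equation}\label{eq:key}
\E_{\bar S}[s\Delta]\ge\E_{\bar S}[sP]-\E_{\bar S}[P-Q]\ge\frac{c\theta}{\pi}-2\,\E_\Gauss[P-Q].
\end{equation}

\noindent\textbf{Bounding the gap.} The intervals $(\alpha_j,\beta_j)$ are disjoint, and $\lambda(at_j)\le\lambda(at)$ on strip $j$. So Proposition~\ref{prop:sandwich} gives
\[
\E_\Gauss[P-Q]\le\frac2m+\frac1m\sum_{1<j<m}\Bigl(\pr[\alpha_j<g<\beta_j]+\lambda(at_{j-1})+\lambda(at_j)\Bigr)\le\frac3m+2\,\E[\lambda(ag)].
\]
Next, $\E[1/(1+a^2g^2)]\le2\theta$. This is clear if $\theta\ge1/2$, and if $\theta<1/2$ then
\[
\E\Bigl[\frac1{1+a^2g^2}\Bigr]\le\frac1{\sqrt{2\pi}}\int_\R\frac{dz}{1+a^2z^2}=\sqrt{\frac\pi2}\,\tan\theta\le2\theta .
\]
Thus $\E_\Gauss[P-Q]\le3/m+32\theta/\sqrt k$. By \eqref{eq:key} and the choice of $k$,
\[
\E_{\bar S}[s\Delta]\ge\Bigl(\frac c\pi-\frac{64}{\sqrt k}\Bigr)\theta-\frac6m\ge-\frac6m,
\]
as required. \qed

\subsection{Sandwiching a Threshold}\label{sec:sandwich}

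\begin{lemma}[From Peaks to Steps]\label{lem:step}
Let $F$ be a real polynomial of degree at most $r$ with $F(\tau)=1$. Then there is a real polynomial $p$ of degree at most $r$ such that
\[
|p(z)|\le|F(z)|\ \text{ for }z\le\tau,\qquad\qquad|p(z)-1|\le|F(z)|\ \text{ for }z\ge\tau .
\]
\end{lemma}

\begin{proof}
Translate so that $\tau=0$, and write $F=\ell_1\cdots\ell_r$ with $\ell_i(z)=1-b_iz$ and $b_i\in\mathbb C$. Replacing each $b_i$ by its real part does not increase $|F|$ on $\R$, so we may assume that the $b_i$ are real. We use induction on $r$.

If all $b_i\ge0$, which includes the case $r=0$, then $F\ge1$ for $z\le0$, and $p=1$ works. If all $b_i\le0$, then $F\ge1$ for $z\ge0$, and $p=0$ works. Otherwise, say $b_1>0>b_2$. Then some convex combination $\mu_1\ell_1+\mu_2\ell_2$ is the constant $1$. Let $p_1,p_2$ be the polynomials given by induction for $F/\ell_1$ and $F/\ell_2$, and put $p=\mu_1\ell_1p_1+\mu_2\ell_2p_2$. Taking $\sigma=0$ for $z\le0$ and $\sigma=1$ for $z\ge0$, we get
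\[
|p-\sigma|=|\mu_1\ell_1(p_1-\sigma)+\mu_2\ell_2(p_2-\sigma)|\le\mu_1|F|+\mu_2|F|=|F|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hermite}
Let $K_r=\sum_{i=0}^rH_i^2$. For all $k\ge2$ and $\tau\in\R$, we have $K_k(\tau)\ge\sqrt k\,(1+\tau^2)/4$.
\end{lemma}

\begin{proof}
Since $K_k$ is even, we may assume $\tau\ge0$. By \eqref{eq:hermite}, $(H_i^2+H_{i-1}^2)'=2zH_{i-1}^2$. Summing over $1\le i\le r$ gives $(K_r+K_{r-1})'=2zK_{r-1}$. As $K_r\ge K_{r-1}$, it follows that
\[
K_r(\tau)\ge\frac{K_r(\tau)+K_{r-1}(\tau)}2\ge K_{r-1}(0)+\int_0^\tau zK_{r-1}(z)\,dz .
\]
Taking $r=k-1$ shows that $K_{k-1}\ge K_{k-2}(0)$ everywhere. Taking $r=k$ then shows that $K_k(\tau)\ge K_{k-2}(0)(1+\tau^2/2)$. Finally, $H_0=1$, and $H_{2i}(0)^2=\binom{2i}i4^{-i}\ge\frac1{2\sqrt i}\ge\sqrt{i+1}-\sqrt i$ for $i\ge1$. Hence $K_{k-2}(0)\ge\sqrt{\lfloor k/2\rfloor}\ge\sqrt k/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
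Let
\[
F(z)=\Bigl(\frac1{K_k(\tau)}\sum_{i=0}^kH_i(\tau)H_i(z)\Bigr)^2 .
\]
Then $F\ge0$, $\deg F\le2k$ and $F(\tau)=1$. By orthonormality and Lemma~\ref{lem:hermite}, $\E[F(g)]=1/K_k(\tau)\le\lambda(\tau)/2$. Take $p$ from Lemma~\ref{lem:step}, and set $P_\tau=p+F$ and $Q_\tau=p-F$.
\end{proof}

\section{Testing Massart Noise}\label{sec:main}

We now prove Theorem~\ref{thm:main}. Let $m=\lceil20/\eps\rceil$, with $k$ and $n$ as above. Let $N_0$ be the number of examples that Fact~\ref{fact:learner} needs for accuracy $1/(mn)$ and failure probability $\delta/2$. Put $N^*=Cm^2(N_0+n\log(2/\delta))$ for a large absolute constant $C$. On a dataset $\bar S$ of size $N$, the algorithm does the following.
\begin{enumerate}
\item If $N<N^*$, reject. Otherwise run the learner on the first $N_0$ examples, and reject unless it returns some $h\in\Hs$ within its time bound.
\item Split the other examples into blocks of size $n$, leaving fewer than $n$ over. Run Algorithm~\ref{alg} with $h$ on each block.
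\item Output $(\accept,h)$ if the accepted blocks contain at least $(1-4/m)N$ examples, and reject otherwise.
\end{enumerate}
Steps 2 and 3 take time $N\cdot\poly(n)$, and $n\le(2d)^{O(1/c^2)}/\eps^3$. So both $N^*$ and the running time on $N^*$ examples are as claimed.

\subsection{Soundness}

Suppose that the algorithm accepts an arbitrary $\bar S$, and let $f\in\Hs$. By Theorem~\ref{thm:tester}, on each accepted block $h$ makes at most $6n/m$ more mistakes than $f$. At most $4N/m$ examples lie outside these blocks. Hence
\[
\err_{\bar S}(h)\le\err_{\bar S}(f)+10/m\le\err_{\bar S}(f)+\eps/2,
\]
which proves the second part of Theorem~\ref{thm:main}.

Now let $\bar S$ be i.i.d.\ from $\D$, with $N\ge N^*$. The class $\Hs$ has VC dimension at most $d$, and $N^*$ exceeds a large multiple of $(d+\log(2/\delta))/\eps^2$. By uniform convergence \cite[Theorem 6.8]{SB14}, with probability at least $1-\delta$ we have $|\err_{\bar S}(f)-\err_\D(f)|\le\eps/4$ for all $f\in\Hs$. On this event, acceptance implies $\err_\D(h)\le\inf_{f\in\Hs}\err_\D(f)+\eps$.

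\subsection{Completeness}

Let $\bar S$ consist of $N\ge N^*$ examples from a Gaussian Massart oracle of rate $1/2-c$ with target $f^*$. With probability at least $1-\delta/2$, the learner returns $h$ with $\pr_\Gauss[h\ne f^*]\le1/(mn)$. Condition on such an $h$. By Theorem~\ref{thm:tester}, the blocks are then rejected independently, each with probability at most $2/m$.

At most $N_0+n\le N/m$ examples belong to no block, so there are at least $N/(2n)$ blocks. By Hoeffding's inequality, the probability that more than a $3/m$ fraction of them are rejected is at most $\exp(-N/(nm^2))\le\delta/2$. Outside this event, at most $4N/m$ examples lie outside the accepted blocks, and the algorithm accepts. \qed

\end{document}
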